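\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf Exact Tracking in Neuron Growth:\\
The Axon Length Histories Attainable by\\
Locally Square-Integrable Tubulin Flux in Soma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which histories of the axon length can be produced by the tubulin flux in the soma, in the nonlinear moving-boundary model of axon growth. Let the input be locally square integrable, with no sign imposed on it or on the concentration. Then a positive function $l$ on an open time interval is attainable if and only if it is smooth and
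\[
\sum_{k\ge0}\frac{(2l(t)^2/D)^{2k}}{(4k)!}\,|l^{(k+2)}(t)|^2
\]
is locally integrable. No smallness or monotonicity is assumed, and the diffusivity $D$ is the only parameter that appears. In the same setting, every attainable history can be tracked exactly, after an arbitrarily short time, from any $H^1$ initial state. The reachable states are parametrized by the length, the growth speed, and an even function in a Bergman space. Finally, a transition between steady lengths can be executed at a sufficiently slow pace, with positive concentration and positive tubulin supply, if and only if it is of Gevrey order two. All controls are feedforward.
\end{abstract}

\section{Introduction}

Recovery from a nerve injury depends on axons growing back to their targets, and therapies such as Chondroitinase ABC aim to promote this growth \cite{bradbury}. The building material is tubulin. It is produced in the soma, carried along the axon, and assembled into microtubules in the growth cone. An intervention in the soma therefore reaches the tip through a diffusive channel whose length is the quantity being controlled.

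Continuum models of this process were developed by McLean and Graham \cite{mclean} and by Diehl, Henningsson, Heyden and Perna \cite{diehl}. The latter model couples a parabolic Partial Differential Equation (PDE) on a moving domain to nonlinear Ordinary Differential Equations (ODEs) at the tip. Demir, Koga and Krstic \cite{dkk21} posed the problem of controlling its length by the flux in the soma. They designed a backstepping feedback and proved local stability of a set point after linearizing the tip dynamics. Later work treats the nonlinear terms, estimation and event-triggered actuation, again near a set point \cite{dkk24,ddk}. These results do not say which motions of the tip the soma can produce at all.

For Stefan-type systems, that question has been approached by expanding the state in a power series at the interface. Dunbar, Petit, Rouchon and Martin \cite{dunbar} proved convergence for suitable Gevrey references, and such expansions underlie the tracking designs in \cite{ecklebe,kk26}. For the Stefan problem with second-order interface dynamics and $|l^{(k+1)}|\le Mk!^2\theta^{-k}$, the convergence condition of Koga and Krstic \cite{kk26} requires at least $\theta\ge\sup l^2/D$ and $M\le 2D/\sup l$. Conditions of this kind are only sufficient. Conversely, regularity theory \cite{kn} leads one to expect a Gevrey free boundary, but it does not identify the exact class.

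Sharp answers are known for the linear heat equation on a fixed interval. Davron and Lissy \cite{davron} characterized the outputs that $L^2$ inputs can track exactly (see also \cite{bz}), and Hartmann and Orsoni \cite{ho} showed that the reachable states form a Bergman space. The reachability results for semilinear equations in \cite{lr,elt} and the controllability result for the Stefan problem in \cite{bfs} are local.

In this paper, we give a necessary and sufficient condition for exact tracking in the full nonlinear axon model, with locally square-integrable inputs and without sign constraints (Theorem~\ref{main}). In the Gevrey scale it places the threshold at $\theta=l(t)^2/(8D)$, whatever the amplitude $M$, and it also decides every case on the threshold. It holds for a class of moving-boundary systems that includes the plant of \cite{kk26}. Since the criterion is the same throughout this class, information can be transferred from the heat equation to the axon. We deduce global exact tracking and a description of all reachable states (Theorems~\ref{track} and \ref{reach}). Positivity is obtained for slow transitions between steady states (Theorem~\ref{pos}).

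The main tool is a chain of weighted energy identities, one for each spatial derivative, which telescopes from the soma to the tip. Its polynomial weights are those in the isometry of Aikawa, Hayashi and Saitoh \cite{ahs} for the heat equation on a half-line. We combine the chain with a comparison of space and time derivatives at the tip. Such comparisons appear in \cite{dunbar,lr}; ours loses no radius and is linear in the high derivatives.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:control} constructs the input for a given length history. Section~\ref{sec:proof} proves the criterion. Section~\ref{sec:app} derives its consequences, and Section~\ref{sec:end} concludes.

\section{Modeling of Axon Growth}\label{sec:model}

This section recalls the model and its steady states and rewrites it in a frame attached to the tip.

\subsection{The moving-boundary model}

Let $c(x,t)$ be the tubulin concentration on $0<x<l(t)$, let $c_{\rm c}(t)$ be the concentration in the cone, and let $q_{\rm s}(t)$ be the input. Following \cite{diehl,dkk21},
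\begin{align}
c_t&=Dc_{xx}-ac_x-gc,\label{s1}\\
c_x(0,t)&=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\\
l_{\rm c}\dot c_{\rm c}&=(a-gl_{\rm c})c_{\rm c}-Dc_x(l(t),t)
-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\\
\dot l&=r_{\rm g}(c_{\rm c}-c_\infty).\label{s4}
\end{align}
All parameters are positive. The constants $D,a,g$ describe diffusion, transport and degradation, $l_{\rm c}$ measures the size of the cone, and $r_{\rm g},\tilde r_{\rm g}$ are assembly rates. Growth stops at the concentration $c_\infty$.

\medskip\noindent\textbf{Problem:} Find all functions $l(t)>0$ that some locally square-integrable input produces in \eqref{s1}--\eqref{s4}, and construct that input.

\subsection{Steady states}

In terms of the distance $y=l-x$ to the tip, the steady profile computed in \cite{diehl,dkk21} is the same for every length:
\begin{equation}\label{veq}
v_{\rm eq}(y)=c_\infty\big(K_+e^{-\lambda_+y}+K_-e^{-\lambda_-y}\big),
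\end{equation}
where
\[
\lambda_\pm=\frac{a\pm\sqrt{a^2+4Dg}}{2D},\qquad
K_\pm=\frac12\pm\frac{a-2gl_{\rm c}}{2\sqrt{a^2+4Dg}}.
\]
Since $K_->0$ and $K_++K_-=1$, we have $v_{\rm eq}(y)\ge c_\infty e^{-\lambda_+y}>0$ for $y\ge0$. The total supply of tubulin from the soma is $Dq_{\rm s}+ac(0,t)$. At a steady state it equals
\begin{equation}\label{supply}
Dv_{\rm eq}'(l)+av_{\rm eq}(l)=g\Big(l_{\rm c}c_\infty+\int_0^lv_{\rm eq}\,dy\Big)>0 .
\end{equation}

\subsection{The system seen from the tip}

From now on we replace $t$ by $Dt$, so that $D=1$. Put $X=(l,\dot l)$ and $v(y,t)=c(l(t)-y,t)$. The model takes the form
\begin{align}
v_t&=v_{yy}+b(X)v_y+d(X)v,\qquad 0<y<l(t),\label{p1}\\
v(0,t)&=\varphi(X),\qquad \ddot l=\beta v_y(0,t)+f(X),\label{p2}\\
v_y(l(t),t)&=q_{\rm s}(t),\label{p3}
\end{align}
with
\[
b=a-\dot l,\quad d=-g,\quad \varphi=c_\infty+\dot l/r_{\rm g},\quad
\beta=r_{\rm g}/l_{\rm c},\quad f=\beta(a-gl_{\rm c}-\dot l)\varphi-\tilde r_{\rm g}\dot l .
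\]
Except in Theorem~\ref{pos}, we allow any real polynomials $b,d,\varphi,f$ and any $\beta\ne0$. This class contains the second-order Stefan problem of \cite{kk26}. It also contains the \emph{heat plant}, in which $b=d=\varphi=f=0$ and $\beta=1$.

Let $I$ be an open interval and $\mathcal D=\{(y,t):t\in I,\ 0\le y<l(t)\}$. A \emph{solution on $I$} consists of a positive $l\in C^2(I)$ and a function $v$ such that $v,v_y,v_{yy},v_t$ are continuous on $\mathcal D$, equations \eqref{p1}--\eqref{p2} hold, and \eqref{p3} holds in the sense
\begin{equation}\label{trace}
v_y(l(\cdot)-x,\cdot)\longrightarrow q_{\rm s}\quad\text{in }L^2_{\rm loc}(I)\text{ as }x\downarrow0 .
\end{equation}
We then call $l$ \emph{attainable}. No sign is imposed on $v$ or $q_{\rm s}$.

\begin{lemma}\label{smooth}
For every solution, $l\in C^\infty(I)$ and $v\in C^\infty(\mathcal D)$. Two solutions with the same $l$ coincide.
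\end{lemma}

\begin{proof}
Continuity of $v_t$ and $v_{yy}$ makes $v_y(0,\cdot)$ locally $\frac12$-H\"older, so $\ddot l\in C^{1/4}_{\rm loc}$. Suppose that $\ddot l\in C^\gamma_{\rm loc}$ with $\gamma\in\{\frac14,\frac34,\frac54,\dots\}$. Then the coefficients and the Dirichlet value $\varphi(X)$ are in $C^{\gamma+1}_{\rm loc}$. Local Schauder theory \cite[Ch.~IV]{lsu} gives $v\in C^{2\gamma+2,\gamma+1}_{\rm loc}(\mathcal D)$. Hence $v_y(0,\cdot)$ and $\ddot l$ belong to $C^{\gamma+1/2}_{\rm loc}$, and smoothness follows by induction.

The substitution
\begin{equation}\label{gal}
v(y,t)=\exp\Big(\int_{t_0}^td(X)\,ds\Big)\,H\Big(y+\int_{t_0}^tb(X)\,ds,\;t\Big)
\end{equation}
turns \eqref{p1} into the heat equation for $H$. The difference of two solutions with the same $l$ has zero Cauchy data at $y=0$. Its extension by zero to $y<0$ therefore gives a weak solution of the heat equation. Such a solution is analytic in space, so it vanishes.
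\end{proof}

\section{Control Design}\label{sec:control}

In this section a smooth positive function $l$ on $I$ is given. We construct the concentration from the tip toward the soma.

\subsection{Removal of the transport term}

The function $u=e^{b(X)y/2}v$ satisfies
\begin{equation}\label{ueq}
u_t=u_{yy}+(p_0+p_1y)u,\qquad p_0=d-\frac{b^2}4,\qquad p_1=\frac12\frac{d}{dt}b(X).
\end{equation}
Its derivatives $w_n=\partial_y^{n+1}u$, $n\ge-1$, satisfy
\begin{equation}\label{weq}
\partial_tw_n=\partial_y^2w_n+(p_0+p_1y)w_n+(n+1)p_1w_{n-1}.
\end{equation}
Thus the tip values $\nu_n(t)=w_n(0,t)$ must be
\begin{equation}\label{rec}
\nu_{-1}=\varphi,\qquad \nu_0=\frac{\ddot l-f}{\beta}+\frac{b\varphi}2,\qquad
\nu_{n+2}=\dot\nu_n-p_0\nu_n-(n+1)p_1\nu_{n-1}.
\end{equation}
We use \eqref{rec} to define the $\nu_n$ from $l$ alone.

\subsection{Taylor coefficients at the tip}

Fix $t$ and $R\ge0$, and put $\varrho=R/\sqrt2$. For a smooth function $h$ of time, define
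\[
[h]_k=\frac{|h^{(k)}(t)|\varrho^{2k}}{(2k)!},\qquad
z_k=z_k(t,R)=[\ddot l\,]_k,\qquad \alpha_n=\frac{\nu_n(t)\varrho^n}{n!}.
\]
We also use the envelope $e_0=1+z_0$, $e_k=\max\{z_k,\frac45e_{k-1}\}$. It satisfies $e_{k-i}\le(\frac54)^ie_k$.

The next lemma shows that, to leading order, the even Taylor coefficients of $u_y$ are given by the derivatives of $\ddot l/\beta$ and the odd ones vanish. Its hypothesis involves only half of the derivatives, at a smaller radius.

\begin{lemma}\label{jet}
Let $K\in\{0,1,\dots,\infty\}$ and $M\ge1$. Suppose that $|l(t)|,|\dot l(t)|,R\le M$ and
\begin{equation}\label{low}
z_k\le M(3/2)^k\qquad\text{for }k\le K/2 .
\end{equation}
Then, with $C$ depending only on $M$ and the plant,
\begin{align}
|\nu_n^{(j)}|\,\varrho^{s}/s!&\le Ce_{\lfloor s/2\rfloor}
&&\text{for } n,j\ge0,\ s=n+2j\le2K+1,\label{j1}\\
\big|\,|\alpha_{2k}|-z_k/|\beta|\,\big|+|\alpha_{2k+1}|&\le Ce_k/(k+1)
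&&\text{for }k\le K.\label{j2}
\end{align}
\end{lemma}

\begin{proof}
For $i\le k/2\le K/2$ we have $\binom ki\ge2^i$ and $e_i\le2M(3/2)^i$. Hence
\begin{equation}\label{conv}
\sum_{i=0}^k\binom ki^{-1}e_ie_{k-i}\le4Me_k\sum_{i\ge0}\Big(\frac{15}{16}\Big)^i=64Me_k,\qquad k\le K.
\end{equation}
Call $h$ \emph{dominated} if $[h]_k\le Ce_k$ for $k\le K$. The Leibniz rule and $\binom{2k}{2i}\ge\binom ki^2$ give
\begin{equation}\label{leib}
[h\tilde h]_k\le\sum_{i=0}^k\binom ki^{-1}[h]_i[\tilde h]_{k-i},
\end{equation}
so products of dominated functions are dominated. Moreover, $[h]_k=\varrho^2[\dot h]_{k-1}/(2k(2k-1))$ for $k\ge1$. It follows that $\ddot l,\dot l,l$ and fixed polynomials in them are dominated, and that $[P(X)]_k\le Ce_k/(k+1)^2$ for each fixed polynomial $P$. In particular, $p_0$, $p_1$, $p_1\nu_{-1}$, $\nu_0$ and $\nu_1$ are dominated, and
\begin{equation}\label{data}
[\nu_0-\ddot l/\beta]_k+\frac{|\nu_1^{(k)}|\varrho^{2k+1}}{(2k+1)!}\le\frac{Ce_k}{k+1},\qquad k\le K.
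\end{equation}

Let $L_s\ge1$ be the least constant for which \eqref{j1} holds at all indices up to $s$. Let $h$ be dominated, $n\ge0$, $s'=n+2j$ and $k'=\lfloor s'/2\rfloor\le K$. Since $\binom ji\le\binom{k'}i$ and $\binom{s'}{2i}\ge\binom{k'}i^2$, the Leibniz rule and \eqref{conv} give
\begin{equation}\label{prod}
\frac{|(h\nu_n)^{(j)}|\varrho^{s'}}{s'!}
\le CL_{s'}\sum_{i=0}^j\binom ji\binom{s'}{2i}^{-1}e_ie_{k'-i}\le CL_{s'}e_{k'}.
\end{equation}
Now let $s=n+2+2j\le2K+1$ with $n\ge0$, and let $k=\lfloor s/2\rfloor$. By \eqref{rec},
\[
\nu_{n+2}^{(j)}-\nu_n^{(j+1)}=-(p_0\nu_n)^{(j)}-(n+1)(p_1\nu_{n-1})^{(j)}.
\]
Apply \eqref{prod} with $s'=s-2$ to the first term and with $s'=s-3$ to the second. When $n=0$, use instead that $p_1\nu_{-1}$ is dominated. Since $n+1\le s$,
\[
|\nu_{n+2}^{(j)}-\nu_n^{(j+1)}|\,\varrho^s/s!\le CL_{s-1}e_k/s^2 .
\]
At most $s/2$ such steps connect any derivative of index $s$ to $\nu_0^{(k)}$ if $s=2k$, or to $\nu_1^{(k)}$ if $s=2k+1$. Their total contribution is at most $CL_{s-1}e_k/s$. Thus $L_s\le\max\{L_{s-1},\,C+CL_{s-1}/s\}$, and $L_1\le C$. This bounds $L_s$ independently of $s$ and proves \eqref{j1}. The total contribution is then at most $Ce_k/s$, which together with \eqref{data} proves \eqref{j2}.
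\end{proof}

\subsection{Control law}

Let $Q_R=\{y\in\mathbb C:|\operatorname{Re}y|+|\operatorname{Im}y|<R\}$. The disc of radius $R/\sqrt2$ is inscribed in this square. Consider the property
\begin{equation}\label{G}
\text{for all }t_0\in I\text{ and }R<l(t_0),\quad \sup_kz_k(t,R)\text{ is bounded for $t$ near }t_0 .
\end{equation}
By compactness, it implies that for every compact $J\subset I$ there is $M$ such that
\begin{equation}\label{G2}
z_k(t,l(t))\le M(3/2)^k,\qquad t\in J,\ k\ge0 .
\end{equation}
Below, a \emph{Gevrey cutoff} is a cutoff function $0\le\chi\le1$ with $|\chi^{(k)}|\le C^{k+1}k!^{3/2}$. For such a function, $[\chi]_k$ decays faster than any geometric sequence.

\begin{lemma}\label{exist}
If \eqref{G} holds, there is a smooth function $v$ on $\{(y,t):t\in I,\ y\in Q_{l(t)}\}$ that is holomorphic in $y$, is real for real $y$, and satisfies \eqref{p1}--\eqref{p2}.
\end{lemma}

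\begin{proof}
Fix $t_0$ and $0<\varrho_2<\varrho_1<\varrho<l(t_0)/\sqrt2$. Near $t_0$ the numbers $e_k$ are uniformly bounded. By \eqref{j1}, the series $u=\sum_{n\ge0}\nu_{n-1}(t)y^n/n!$ converges with all its derivatives for $|y|<\varrho$. It solves \eqref{ueq} by \eqref{rec}, so $v=e^{-by/2}u$ satisfies \eqref{p1}--\eqref{p2} in this disc.

We leave the disc by a Fourier argument, as in the linear case \cite{davron}. Let $H(\xi,t)$ be given by \eqref{gal}. For $t$ near $t_0$ it is holomorphic and bounded on $|\xi|\le\varrho_1$. By the heat equation and Cauchy's inequalities, the $k$th derivatives of $H(0,\cdot)$ and $H_\xi(0,\cdot)$ are bounded by $C(2k+1)!\varrho_1^{-2k}$. Multiply these two functions by a Gevrey cutoff with small support that equals one near $t_0$, and call the products $\eta_0,\eta_1$. By \eqref{leib} they obey the same bound, so
\[
|\omega|^k|\hat\eta_i(\omega)|\le C(2k+1)!\varrho_1^{-2k}.
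\]
Multiplying by $\varrho_2^{2k}/(2k)!$ and summing gives $|\hat\eta_i(\omega)|\le Ce^{-\varrho_2\sqrt{|\omega|}}$. Since
$|\operatorname{Re}(\xi\sqrt{i\omega})|\le(|\operatorname{Re}\xi|+|\operatorname{Im}\xi|)\sqrt{|\omega|/2}$, the integral
\begin{equation}\label{four}
\frac1{2\pi}\int_\R e^{i\omega t}\Big(\hat\eta_0(\omega)\cosh(\xi\sqrt{i\omega})
+\hat\eta_1(\omega)\frac{\sinh(\xi\sqrt{i\omega})}{\sqrt{i\omega}}\Big)d\omega
\end{equation}
is a smooth solution of the heat equation, holomorphic in $\xi\in Q_{\sqrt2\varrho_2}$. For $t$ near $t_0$ it has the same Taylor series at $\xi=0$ as $H$, so it continues $H$. Finally, $\sqrt2\varrho_2$ can be taken arbitrarily close to $l(t_0)$, and the resulting extensions of $v$ agree by analytic continuation.
\end{proof}

With $v$ obtained from \eqref{rec}, \eqref{gal} and \eqref{four}, the control law is
\begin{equation}\label{law}
q_{\rm s}=\lim_{x\downarrow0}v_y(l(\cdot)-x,\cdot).
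\end{equation}
It remains to decide when this limit exists in $L^2_{\rm loc}$, and to show that every solution arises in this way.

\section{Proof of Main Result}\label{sec:proof}

For a smooth positive $l$, define
\[
S[l](t)=\sum_{k=0}^\infty\frac{(2l(t)^2)^{2k}}{(4k)!}\,|l^{(k+2)}(t)|^2\in[0,\infty].
\]
In the original time unit, $2l^2$ is replaced by $2l^2/D$, up to a constant factor in $S$.

\begin{theorem}\label{main}
Consider \eqref{p1}--\eqref{p3} with polynomials $b,d,\varphi,f$ and $\beta\ne0$, in particular the axon model \eqref{s1}--\eqref{s4}. A function $l:I\to(0,\infty)$ on an open interval is attainable, with $q_{\rm s}\in L^2_{\rm loc}(I)$ and without sign constraints, if and only if
\[
l\in C^\infty(I)\qquad\text{and}\qquad S[l]\in L^1_{\rm loc}(I).
\]
In that case \eqref{G} holds, the solution is unique, and its input is \eqref{law}.
\end{theorem}

For comparison with the Gevrey scale, consider a bound $|l^{(k)}|\le Mk!^2\theta^{-k}$ near $t_0$, in the original time unit. By Stirling's formula, it is sufficient for attainability near $t_0$ if $\theta>l(t_0)^2/(8D)$. By \eqref{G}, such a bound is necessary for every $\theta<l(t_0)^2/(8D)$.

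\subsection{Idea of the proof}

Let $H$ be an even solution of the heat equation that decays as $t\to\pm\infty$. The integrals $E_n(y)=\int(\partial_y^nH)^2dt$ satisfy $E_n''=2E_{n+1}$. Formally, Taylor's formula for $E_0$ gives
\[
\int H(R,t)^2dt=\sum_k\frac{(2R^2)^{2k}}{(4k)!}\int|\partial_t^kH(0,t)|^2dt .
\]
We turn this identity into two inequalities that allow $R$ to depend on time and the equation to be \eqref{ueq}. Lemma~\ref{jet} replaces evenness. For necessity, its hypothesis \eqref{low} is not known in advance. We establish it first at a small radius and then enlarge the radius up to $l(t)$.

\subsection{Useful inequalities}

In this subsection $l$ is smooth and positive, and $v\in C^\infty(\mathcal D)$ satisfies \eqref{p1}--\eqref{p2}.

\begin{lemma}\label{area}
The limit \eqref{trace} exists if and only if, for every compact $J\subset I$,
\begin{equation}\label{A}
\int_J\int_0^{l(t)}(l(t)-y)\,v_{yy}^2\,dy\,dt<\infty .
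\end{equation}
In that case $v$ and $v_y$ are square integrable on the same sets. Condition \eqref{A} is equivalent to the same condition for $u$.
\end{lemma}

\begin{proof}
Put $w(x,t)=v_y(l(t)-x,t)$. For $x<x_0$, the Cauchy--Schwarz inequality gives
\[
w(x,t)^2\le2w(x_0,t)^2+2\ln(x_0/x)\int_0^{x_0}x'w_x(x',t)^2dx'.
\]
So \eqref{A} implies that $v_y$, and hence $v$, is square integrable. The same argument applies to $u$, and the last assertion follows from $u=e^{by/2}v$.

The function $w$ solves $w_t=w_{xx}-(b+\dot l)w_x+dw$. Let $\chi(t)\ge0$ be smooth with compact support in $I$. Let $\psi(x)\ge0$ be smooth, equal to $x$ near zero, and supported in $[0,x_0)$ with $x_0$ small. For any solution $W$ of this equation that is smooth up to $x=0$, integration by parts gives
\begin{equation}\label{lp}
\Big|\int\chi\,W(0,t)^2dt-2\iint\chi\psi\,W_x^2\Big|\le C\int_{\operatorname{supp}\chi}\int_0^{x_0}W^2 .
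\end{equation}
Suppose the limit \eqref{trace} exists. Then the traces $w(x,\cdot)$ are bounded in $L^2_{\rm loc}$ for small $x$. Taking $W=w(x+\varepsilon,t)$ and using Fatou's lemma proves \eqref{A}.

Conversely, assume \eqref{A} and take $W=w(x+\varepsilon,t)-w(x+\varepsilon',t)$. Left translations are strongly continuous in $L^2(dx\,dt)$ and in $L^2(x\,dx\,dt)$. Hence \eqref{lp} shows that the traces are Cauchy in $L^2_{\rm loc}$.
\end{proof}

Fix a compact interval $J\subset I$. A \emph{radius function} is a Lipschitz function $R\ge0$ on $\R$ that vanishes outside $J$ and satisfies $R<l$ on $J$. Let $\Gamma$ be an upper bound for $(\max R)\Lip(R)$. In the next two lemmas, time integrals are over $\{R>0\}$, double integrals are over $\{0<y<R(t)\}$, and $x=R(t)-y$. Define
\[
\mathcal I_n=\iint\frac{2^nx^{2n-1}}{(2n-1)!}\,w_n^2\quad(n\ge1),\qquad
B_n(t)=\Big(\frac{2^nR(t)^{2n}}{(2n)!}\Big)^{1/2}\nu_n(t)\quad(n\ge0).
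\]

\begin{lemma}\label{chain}
There are $C$ and $n_0$, depending only on the plant, $l|_J$ and $\Gamma$, such that for all $N\ge0$,
\begin{align}
\mathcal I_1&\le C\mathcal I_{N+1}+C\int\sum_{n\le N+1}B_n^2\,dt,\label{ca}\\
\int\sum_{n\le N}B_n^2\,dt&\le C\mathcal I_1+C\int\Big(\sum_{n\le n_0}B_n^2+\sum_{n\le N}|B_nB_{n+1}|\Big)dt.\label{cb}
\end{align}
\end{lemma}

\begin{proof}
For real $\sigma$, let $\mathcal I_n^\sigma$ be $\mathcal I_n$ with the extra weight $e^{\sigma x}$. Put
\[
U_n(x)=\frac{2^nx^{2n}}{(2n)!}e^{\sigma x},\qquad V_n(x)=\frac{x\,U_n(x)}{2n+1},\qquad p=p_0+p_1y .
\]
By \eqref{weq},
\[
2w_{n+1}^2=(\partial_y^2-\partial_t+2p)w_n^2+2(n+1)p_1w_nw_{n-1}.
\]
For $n\ge1$, multiply by $V_n$ and integrate by parts. Both $V_n$ and $V_n'$ vanish at $x=0$, so boundary terms arise only at the tip. We obtain
\begin{equation}\label{id}
\mathcal I_{n+1}^\sigma-\mathcal I_n^\sigma+T_n=\iint\kappa_nU_nw_n^2+Z_n,
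\end{equation}
where
\begin{align*}
T_n&=\int\big(V_n'(R)\nu_n^2+2V_n(R)\nu_n\nu_{n+1}\big)dt\\
&=\int e^{\sigma R}\Big[\Big(1+\frac{\sigma R}{2n+1}\Big)B_n^2+\sqrt{\frac{4n+4}{2n+1}}\,B_nB_{n+1}\Big]dt,\\
\kappa_n&=2\sigma+\dot R+\frac{x(\sigma^2+\sigma\dot R+2p)}{2n+1},\qquad
Z_n=2(n+1)\iint p_1V_nw_nw_{n-1}.
\end{align*}

Suppose that $U_n$ is nondecreasing on $[0,\max R]$. Since $w_{n-1}=\nu_{n-1}+\int_0^yw_n$,
\[
U_n(R-y)\,w_{n-1}(y,t)^2\le2U_n(R)\nu_{n-1}^2+2R\int_0^RU_nw_n^2\,dy .
\]
Also $U_n(R)\nu_{n-1}^2\le n^{-2}R^2e^{\sigma R}B_{n-1}^2$ and $2(n+1)V_n|w_nw_{n-1}|\le RU_n(w_n^2+w_{n-1}^2)$. Therefore
\begin{equation}\label{Z}
|Z_n|\le C_1\iint U_nw_n^2+\frac{C_1}{n^2}\int e^{\sigma R}B_{n-1}^2\,dt,
\end{equation}
with $C_1$ depending only on the plant and $l|_J$. Enlarge $C_1$ so that $2x|p|\le C_1$, and set $\sigma_0=\Lip(R)+4C_1$. Then $\sigma_0\max R\le\Gamma+4C_1\max_Jl$. Hence the weights $e^{\pm\sigma_0x}$ are bounded above and below by constants of the permitted kind.

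Take first $\sigma=\sigma_0$. Then $U_n$ is increasing and $\kappa_n\ge C_1$ for every $n\ge1$. By \eqref{id} and \eqref{Z},
\[
\mathcal I_n^\sigma\le\mathcal I_{n+1}^\sigma+C\int(B_{n-1}^2+B_n^2+B_{n+1}^2)\,dt .
\]
Summing over $1\le n\le N$ proves \eqref{ca}.

Take next $\sigma=-\sigma_0$. Choose $n_0\ge1$ with $n_0\ge2(\Gamma+4C_1\max_Jl)$ and $n_0^2\ge4C_1$. For $n\ge n_0$, the function $U_n$ is nondecreasing on $[0,\max R]$, we have $1+\sigma R/(2n+1)\ge\frac34$, and
\[
\kappa_n\le-2\sigma_0+\Lip(R)+\sigma_0/2+C_1\le-C_1 .
\]
Hence
\[
\int e^{\sigma R}\Big(\frac34B_n^2-\frac14B_{n-1}^2-2|B_nB_{n+1}|\Big)dt\le\mathcal I_n^\sigma-\mathcal I_{n+1}^\sigma .
\]
Summing over $n_0\le n\le N$ and dropping $\mathcal I_{N+1}^\sigma\ge0$ gives \eqref{cb} with $\mathcal I_{n_0}$ in place of $\mathcal I_1$.

Finally take $\sigma=0$. Since $x|\kappa_n|\le C$, equations \eqref{id} and \eqref{Z} give
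$\mathcal I_{n+1}\le C\mathcal I_n+C\int(B_{n-1}^2+B_n^2+B_{n+1}^2)dt$. Applying this for $1\le n<n_0$ completes the proof.
\end{proof}

Let $m_n=4^n/\binom{2n}n$. Then $m_n\ge1$, and $m_n$ is comparable to $\sqrt{n+1}$. Put
\[
S_K(t,R)=\sum_{k\le K}m_{2k}z_k(t,R)^2 .
\]
Direct substitution shows that $B_n^2=m_n\alpha_n^2$ and $S[l](t)=S_\infty(t,l(t))$. We also have $e_k^2\le(\frac{16}{25})^ke_0^2+\sum_{1\le j\le k}(\frac{16}{25})^{k-j}z_j^2$, and so
\begin{equation}\label{env}
\sum_{k\le K}\frac{m_{2k}e_k^2}{(k+1)^{i}}\le C+C\sum_{k\le K}\frac{m_{2k}z_k^2}{(k+1)^{i}},\qquad i=0,1 .
\end{equation}

\begin{lemma}\label{both}
Let $K<\infty$, and suppose that $z_k(t,R(t))\le M(3/2)^k$ for $k\le K/2$ wherever $R(t)>0$. Then
\begin{align}
\mathcal I_1&\le C\mathcal I_{2K+1}+C\int\big(1+S_K(t,R(t))\big)dt,\label{ba}\\
\int S_K(t,R(t))\,dt&\le C\big(\mathcal I_1+|\{R>0\}|\big).\label{bb}
\end{align}
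Here $C$ depends only on the plant, $l|_J$, $\Gamma$ and $M$.
\end{lemma}

\begin{proof}
Take $N=2K$ in Lemma~\ref{chain}. Then \eqref{ba} follows from \eqref{ca}, \eqref{j2} and \eqref{env}.

Each product $B_nB_{n+1}$ has one factor of odd index. Hence \eqref{j2} and \eqref{env} give
\[
\sum_{n\le2K}|B_nB_{n+1}|\le CY,\qquad \frac{S_K}{2\beta^2}\le\sum_{n\le2K}B_n^2+CY,
\qquad\text{where } Y=1+\sum_{k\le K}\frac{m_{2k}z_k^2}{k+1}.
\]
The finitely many $B_n$ with $n\le n_0$ are bounded in terms of $l|_J$. Thus \eqref{cb} yields $\int S_K\le C\mathcal I_1+C\int Y$. The terms of $Y$ with $k+1\ge2C$ are absorbed by the left side. The remaining terms are again bounded in terms of $l|_J$.
\end{proof}

Lastly, let $R>0$ be constant. Then $|\partial_tz_k|\le8(k+1)^2R^{-2}z_{k+1}$ almost everywhere. So on any interval $J_0\ni t_0$ of length $\delta$,
\begin{equation}\label{sob}
z_k(t_0,R)^2\le\Big(\frac1\delta+\frac{8(k+1)^2}{R^2}\Big)\int_{J_0}S_{k+1}(t,R)\,dt .
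\end{equation}

\subsection{Proof of sufficiency}

Let $S[l]\in L^1_{\rm loc}(I)$. If $R<l(t_0)$, then $S_\infty(t,R)\le S[l](t)$ near $t_0$, so \eqref{sob} gives $z_k(t,R)\le C(k+1)$ there. Decreasing $R$ slightly proves \eqref{G}. Let $v$ be the function of Lemma~\ref{exist}.

Let $J'$ be a compact interval in the interior of a compact interval $J\subset I$. Let $0\le\chi\le1$ be Lipschitz, supported in $J$, and equal to one on $J'$. For small $\varepsilon>0$ take the radius function
\begin{equation}\label{Reps}
R(t)=\chi(t)\big(l(t)-2\varepsilon\big).
\end{equation}
By \eqref{G2}, Lemma~\ref{both} applies for every $K$, with $\Gamma$ and $M$ independent of $\varepsilon$.

The function $u_y$ is bounded for $t\in J$ and $y\in Q_{l(t)-\varepsilon}$. For $0\le y\le R(t)$, this square contains the disc of radius $(x+\varepsilon)/\sqrt2$ about $y$. Cauchy's inequalities give $w_n^2\le C_\varepsilon n!^2\,2^n(x+\varepsilon)^{-2n}$. With $\bar l=\max_Jl$, it follows that
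\[
\mathcal I_n\le C_\varepsilon\,n\,m_n\Big(\frac{\bar l}{\bar l+\varepsilon}\Big)^{2n-1}\longrightarrow0 .
\]
Letting $K\to\infty$ in \eqref{ba} gives $\mathcal I_1\le C\int_J(1+S[l])\,dt$, with $C$ independent of $\varepsilon$. Now let $\varepsilon\downarrow0$. By monotone convergence, $u$ satisfies \eqref{A} on $J'$. Lemma~\ref{area} shows that the limit \eqref{law} exists in $L^2_{\rm loc}(I)$. Thus $l$ is attainable, and uniqueness is part of Lemma~\ref{smooth}.

\subsection{Proof of necessity}

Let $(l,v)$ be a solution. It is smooth by Lemma~\ref{smooth}. Fix a compact interval $J\subset I$.

\emph{Step 1: a local improvement.} Let $\varepsilon_0>0$ and $0<\delta\le R_0^2$. Suppose that $[t_0-\delta,t_0+\delta]\subset J$ and that on this interval
\[
R_0\le l(t)-\varepsilon_0,\qquad z_k(t,R_0)\le M(3/2)^k\quad\text{for }k\le K/2 .
\]
We claim that
\begin{equation}\label{step}
z_k(t_0,R_0)\le C(k+1)\qquad\text{for }k\le K-1,
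\end{equation}
where $C$ depends only on the solution, $J$, $\varepsilon_0$, $M$ and $R_0^2/\delta$.

To see this, let $R$ equal $R_0$ for $|t-t_0|\le\delta/2$, vanish for $|t-t_0|\ge\delta$, and be affine in between. We may take $\Gamma=2R_0^2/\delta$. Since $u_{yy}$ is bounded on $\{t\in J,\ 0\le y\le l(t)-\varepsilon_0\}$, we have $\mathcal I_1\le C\delta$. Hence \eqref{bb} gives
\[
\int_{|t-t_0|\le\delta/2}S_K(t,R_0)\,dt\le C\delta .
\]
The claim follows from \eqref{sob} and $\delta\le R_0^2$.

\emph{Step 2: a positive radius.} Let $\Delta(t)=\operatorname{dist}(t,\partial J)$, $M=1+\max_J|\ddot l|$ and $\varepsilon_0=\frac12\min_Jl$. Let $C$ be the constant in \eqref{step} for $R_0^2/\delta=1$. Choose $N_0\ge2$ such that $C(k+1)(1.1)^{-2k}\le M$ for $k>N_0$. We show that, for one sufficiently small $\theta>0$ and all $N$,
\begin{equation}\label{ind}
z_k(t,\theta\Delta(t))\le M\qquad\text{for all }t\in J,\ k\le N .
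\end{equation}
By smoothness, this holds for $N=N_0$ when $\theta$ is small. Decrease $\theta$ so that, for every interior point $t_0$ of $J$, the numbers $R_0=1.1\,\theta\Delta(t_0)$ and $\delta=R_0^2$ satisfy $R_0\le\varepsilon_0$ and $\delta\le\Delta(t_0)/20$.

Assume \eqref{ind} for some $N\ge N_0$. For $|t-t_0|\le\delta$,
\[
\Big(\frac{R_0}{\theta\Delta(t)}\Big)^2\le\Big(\frac{1.1}{0.95}\Big)^2<\frac32 .
\]
So Step 1 applies with $K=2N$. Since $N+1\le2N-1$, it gives
\[
z_{N+1}(t_0,\theta\Delta(t_0))\le C(N+2)(1.1)^{-2(N+1)}\le M .
\]
At the endpoints of $J$ the left side is zero. This proves \eqref{ind} for all $N$.

\emph{Step 3: enlarging the radius.} For $t_0$ in the interior of $J$, let $R_*$ be the supremum of those $R$ for which $\sup_kz_k(t,R)$ is bounded near $t_0$. By Step 2, $R_*>0$. Suppose that $R_*<l(t_0)$, and choose
\[
R_*<R_0<\min\{1.2R_*,\,l(t_0)\}.
\]
Since $1.2^2<3/2$, there is $M$ such that $z_k(t,R_0)\le M(3/2)^k$ for all $k$ and all $t$ near $t_0$. Apply Step 1, with a fixed small $\delta$, at all centers near $t_0$. It gives $z_k(t,R_0)\le C(k+1)$ there. Hence $R_*\ge R_0$, a contradiction. As $J$ is arbitrary, \eqref{G} and \eqref{G2} hold.

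\emph{Step 4: the exact radius.} Take $R$ as in \eqref{Reps}. By Lemma~\ref{area}, $\mathcal I_1$ is bounded independently of $\varepsilon$. By \eqref{G2} and \eqref{bb}, the integral $\int_{J'}S_K(t,l(t)-2\varepsilon)\,dt$ is bounded independently of $K$ and $\varepsilon$. Monotone convergence gives $\int_{J'}S[l]\,dt<\infty$. This completes the proof of Theorem~\ref{main}. \qed

\section{Tracking, Reachable States, and Positivity}\label{sec:app}

\subsection{Exact tracking from any initial state}

An \emph{$H^1$ initial state} consists of $X_0=(l_0,\dot l_0)$ with $l_0>0$, and $v_0\in H^1(0,l_0)$ with $v_0(0)=\varphi(X_0)$. For the axon, this is any positive length and any $H^1$ profile, with $c_{\rm c}$ equal to the tip value. A solution \emph{starts from} this state if $X(t)\to X_0$ and $v(l(t)\,\cdot,t)\to v_0(l_0\,\cdot)$ in $H^1(0,1)$ as $t\downarrow0$.

\begin{theorem}\label{track}
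For a plant as in Theorem~\ref{main}, let an $H^1$ initial state and $T>0$ be given. Let $l_{\rm r}$ be attainable on an open interval $I\ni T$. Let $\gamma$ be a positive continuous function on $[0,T]$ with $\gamma(0)=l_0$ and $\gamma(T)=l_{\rm r}(T)$, and let $\varepsilon>0$. Then there is a solution on $(0,\sup I)$, without sign constraints, that starts from the given state, has $q_{\rm s}=0$ near $t=0$, and satisfies
\[
|l-\gamma|<\varepsilon\ \text{ on }(0,T],\qquad l=l_{\rm r}\ \text{ for }t\ge T .
\]
For $t\ge T$, its state and input are those of the reference.
\end{theorem}

The choice $l_{\rm r}\equiv l_{\rm s}$ brings the nonlinear axon exactly to any steady state in any positive time.

\begin{proof}
We first solve for a short time with $q_{\rm s}=0$. In the variables $\rho=y/l$, $d\tau=dt/l^2$ and $W=v-\varphi(X)$, the system reads
\begin{align*}
W_\tau-W_{\rho\rho}&=l(b+\rho\dot l)W_\rho+l^2d\,(W+\varphi)-\nabla\varphi\cdot X_\tau,\\
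X_\tau&=\big(l^2\dot l,\ \beta lW_\rho(0,\tau)+l^2f\big),\qquad W(0,\tau)=W_\rho(1,\tau)=0 .
\end{align*}
Work with $X\in C[0,\tau_0]$ and $W\in H^1(0,\tau_0;L^2)\cap L^2(0,\tau_0;H^2)\cap C([0,\tau_0];H^1)$. Since $\|W_\rho\|_\infty^2\le2\|W_\rho\|\|W_{\rho\rho}\|$, the right sides are Lipschitz into $L^2$ on bounded sets, with bounds and Lipschitz constants $O(\tau_0^{1/4})$. The $L^2$ estimate for the heat equation and the contraction principle give a solution for small $\tau_0$. The right sides then belong to $L^4$. The $L^4$ and Schauder estimates \cite[Ch.~IV]{lsu} make the solution classical up to both ends for $\tau>0$. Call its length $l_1$.

As in flatness-based planning \cite{mrr}, we now interpolate with Gevrey cutoffs. We do so from below, because $S$ increases with the radius. Choose a polynomial $\ell>0$ with $\gamma-\varepsilon<\ell<\gamma$ on $[0,T]$. Choose $\delta<T/4$ so small that $l_1$ is defined on $[0,2\delta]$, $l_{\rm r}$ is defined on $[T-2\delta,T]$, and both lie between $\ell$ and $\gamma+\varepsilon$ there. Let $\chi_1$ pass from $1$ to $0$ on $[\delta,2\delta]$, and let $\chi_2$ pass from $0$ to $1$ on $[T-2\delta,T-\delta]$. Set
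\[
l=\ell+\chi_1(l_1-\ell)+\chi_2(l_{\rm r}-\ell).
\]
Then $l>0$, and $|l-\gamma|<\varepsilon$ on $(0,T]$.

On $[\delta,2\delta]$, form the envelope $e_k$ of $l_1$ with $R=l_1(t)$ and $K=\infty$. Hypothesis \eqref{low} holds by \eqref{G2}. Since $e_k\ge(4/5)^k$, the functions $\chi_1$, $\ell$ and their first two derivatives are dominated, in the sense of the proof of Lemma~\ref{jet}. Hence $\ddot l$ is dominated. Because $l\le l_1$ here, \eqref{env} gives $S[l]\le C(1+S[l_1])$. The same argument applies on $[T-2\delta,T-\delta]$. Elsewhere $l$ equals $l_1$, $\ell$ or $l_{\rm r}$.

By Theorem~\ref{main}, $l$ is attainable. By uniqueness, its solution agrees with the short-time solution for $t<\delta$ and with the reference for $t>T-\delta$.
\end{proof}

\subsection{Reachable states}

Call a state $(X,v)$, with $v$ defined on $[0,l)$, \emph{reachable} if some solution on an open interval passes through it. Along any solution, \eqref{p1}--\eqref{p2} express $\partial_y^nv(0,t)$ as a polynomial $\Pi_n$ in $X$ and the derivatives $h_k=l^{(k+2)}$:
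\[
\Pi_0=\varphi,\qquad \Pi_1=(h_0-f)/\beta,\qquad \Pi_{n+2}=\dot\Pi_n-b\,\Pi_{n+1}-d\,\Pi_n .
\]
By induction, $\Pi_{2k}$ and $\Pi_{2k+1}-h_k/\beta$ depend only on $X,h_0,\dots,h_{k-1}$. So for any smooth state, the equations $v^{(2k+1)}(0)=\Pi_{2k+1}$ define unique numbers $h_k$. We call the state \emph{compatible} if also $v^{(2k)}(0)=\Pi_{2k}$ for every $k$. Its \emph{tip series} is
\[
G(r)=\sum_{k\ge0}h_k\frac{r^{2k}}{(2k)!}.
\]
Let $A^2(Q_l)$ be the Bergman space of square-integrable holomorphic functions on $Q_l$.

\begin{theorem}\label{reach}
For a plant as in Theorem~\ref{main}, without sign constraints, a state is reachable if and only if $v$ is real analytic on $[0,l)$, the state is compatible, and its tip series extends to a function in $A^2(Q_l)$. Every triple $(l,\dot l,G)$, with $l>0$, $\dot l\in\R$, and $G\in A^2(Q_l)$ even and real on the real axis, belongs to exactly one reachable state. Every reachable state can be reached from every $H^1$ initial state in every time $T>0$.
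\end{theorem}

We use the following theorem of Hartmann and Orsoni \cite{ho}. Consider the heat equation on $(-1,1)$ with zero initial state and complex $L^2$ Dirichlet inputs at both ends. At any positive time, the set of final states is exactly $A^2(Q_1)$. By the closed graph theorem, the map from inputs to final states is bounded into $A^2(Q_1)$.

\begin{proof}
We need two facts about even solutions $H(r,t)$ of the heat equation. First, if $H$ is smooth on $|r|\le R(t)$, then
\begin{equation}\label{E}
\frac d{dt}\int_{-R}^R(R^2-r^2)H^2+2\int_{-R}^R(R^2-r^2)H_r^2=4R\,H(R,t)^2+2(R\dot R-1)\int_{-R}^RH^2 .
\end{equation}
Say that $H$ has \emph{finite energy} in $|r|<R(t)$ over a time interval if
\[
\sup_t\int(R^2-r^2)H^2\,dr+\iint\big(H^2+(R^2-r^2)H_r^2\big)<\infty .
\]
Second, if $R$ is positive and affine on a compact interval, the Appell transformation
\begin{equation}\label{app}
H(r,t)=R^{-1/2}e^{-\dot Rr^2/(4R)}F(r/R,s),\qquad ds=dt/R^2,
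\end{equation}
identifies solutions $H$ in $|r|<R(t)$ with solutions $F(\rho,s)$ in $|\rho|<1$. It preserves evenness, finite energy, and membership of time slices in the Bergman space.

\emph{Necessity.} Let a solution pass through the state at time $t_0$. The state is compatible, and it is analytic by Theorem~\ref{main} and Lemma~\ref{exist}. The criterion does not depend on the plant, so the same $l$ is attained by a solution $v^0$ of the heat plant. Then $H=v^0_y$ is even, holomorphic in $Q_{l(t)}$, and satisfies $H(\cdot,t_0)=G$.

Apply \eqref{E} with $R=l-\varepsilon$ and a cutoff in time. By \eqref{trace} and Lemma~\ref{area}, $H$ has finite energy in $|r|<l(t)$ near $t_0$. It therefore has finite energy in the smaller region given by $R(t)=l(t_0)-A(t_0-t)$, where $A>|\dot l(t_0)|$ and $t$ ranges over a short interval $[t_1,t_0]$. Let $F$ be its transform \eqref{app}, defined for $s_1\le s\le s_0$.

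For $\frac12<\theta<1$, the solution $F_\theta(\rho,s)=F(\theta\rho,\,s_0+\theta^2(s-s_0))$ is smooth up to $|\rho|=1$, and its energy is bounded independently of $\theta$. By \eqref{E} with $R=1$, its boundary values are bounded in $L^2(s_1,s_0)$. Split $F_\theta(\cdot,s_0)$ into the response to these boundary values and the Dirichlet evolution of $F_\theta(\cdot,s_1)$. The first part is bounded in $A^2(Q_1)$ by \cite{ho}. The second is uniformly bounded on $Q_1$, because the $n$th sine coefficient of $F_\theta(\cdot,s_1)$ is $O(n)$, uniformly in $\theta$. Letting $\theta\uparrow1$ gives $F(\cdot,s_0)\in A^2(Q_1)$. Hence $G\in A^2(Q_{l(t_0)})$.

\emph{Sufficiency.} Let $(l_*,\dot l_*,G)$ be a triple as in the statement. Put $R(t)=l_*+A|t|$ for $|t|\le1$, with $A>|\dot l_*|$. On $[-1,0]$, the theorem of \cite{ho} and \eqref{app} give a solution $H$ with zero initial state, $L^2$ boundary values and $H(\cdot,0)=G$. Taking its real and even part, we may assume that it is real and even. Approximate its inputs by smooth ones and apply \eqref{E} in the cylinder $|\rho|<1$. This shows that $H$ has finite energy and that its transform is continuous in time with values in $L^2((1-\rho^2)d\rho)$.

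On $[0,1]$, continue $H$ through \eqref{app} with zero Dirichlet values. Approximating the initial value in the same weighted space shows that both properties persist. The two pieces match in $L^2_{\rm loc}$ at $t=0$. So $H$ is a weak, and hence smooth, solution across $t=0$.

Define $l$ by $\ddot l=H(0,\cdot)$, $l(0)=l_*$ and $\dot l(0)=\dot l_*$. Near $t=0$ we have $0<l\le R$. By Lemma~\ref{area}, $l$ and $\int_0^yH\,dr$ form a solution of the heat plant there. Theorem~\ref{main}, applied to both plants, shows that $l$ is attainable for the given plant. Since $l^{(k+2)}(0)=G^{(2k)}(0)$, its state at $t=0$ has tip series $G$.

An analytic compatible state is determined by $X$ and its tip series. This proves sufficiency and the second assertion. The last assertion follows from Theorem~\ref{track} after a shift of time.
\end{proof}

\subsection{Growth with positive concentration and supply}

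The preceding controls may make the concentration negative. Slowing the motion down, in the spirit of quasi-static deformation \cite{ct}, restores positivity.

\begin{theorem}\label{pos}
Consider the axon model \eqref{s1}--\eqref{s4}. Let $\ell:\R\to(0,\infty)$ be constant on $(-\infty,0]$ and on $[1,\infty)$, and put $l_T(t)=\ell(t/T)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $l_T$ is attainable on $\R$ for some $T>0$.
\item[(ii)] $\ell$ is smooth and $|\ell^{(k)}|\le C^{k+1}k!^2$ for some $C$ and all $k$.
\item[(iii)] For all large $T$, the history $l_T$ is attained with a smooth input, positive concentration and positive total supply. The state is steady for $t\le0$ and for $t\ge T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by \eqref{G}.

Assume (ii), and take $\varrho=2\max\ell$. For large $T$, the numbers $z_k$ of $l_T$ at this radius are bounded uniformly in $k$, $t$ and $T$. By \eqref{j1}, the series for $u$ converges with all its derivatives for $|y|<\varrho$, and $|\alpha_n|\le C$. This gives a solution that is smooth up to the soma.

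For the axon, each $\nu_n$ is a polynomial in $\dot l,\ddot l,\dots$ that does not involve $l$. As $T\to\infty$, it converges to its steady value, uniformly in $t$. The uniform bound on $\alpha_n$ then gives $v(\cdot,t)\to v_{\rm eq}$ in $C^1[0,\max\ell]$, uniformly in $t$. Positivity follows from \eqref{veq} and \eqref{supply}. For $t\le0$ and $t\ge T$, all derivatives of $l_T$ vanish, so $v=v_{\rm eq}$.
\end{proof}

\section{Conclusion}\label{sec:end}

Without sign constraints, the axon length histories produced by a locally square-integrable soma flux are characterized by the local integrability of one explicit series. Transport, degradation and the cone kinetics affect the required input, but they do not affect which histories are attainable. This independence yields global exact tracking and a description of all reachable states. Positivity was established only for slow transitions between steady states. The exact restriction that positivity imposes at a given speed, and feedback stabilization around an arbitrary attainable history, are not settled here.

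\end{document}
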